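\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}
\def\R{\mathbb{R}}
\def\F{\mathbf F}
\def\G{\mathbf G}
\def\Z{\mathbf Z}
\def\bM{\mathbf M}
\def\MN{\mathbf{M}^{N\times N}}
\def\M{\mathbf{M}^{m\times N}}
\def\ba{\mathbf a}
\def\bc{\mathbf c}
\def\be{\mathbf e}
\def\bff{\mathbf f}
\def\bn{\mathbf n}
\def\bp{\mathbf p}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\bw{\mathbf w}
\def\bx{\mathbf x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Inverse quasiconvexification of the jacobian: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Pedregal states that an integrand has quasiconvexification $|\det\F|$ if it lies above this function, and agrees with it whenever the $j$-th row of cofactors of $\F$ is a multiple of the $j$-th row of $\F$. We prove it with one explicit rank-one splitting, which is the same in every dimension and requires no equation to be solved. A similar splitting yields the quasiconvexification of the product of the lengths of the rows of a rectangular matrix.
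\end{abstract}

\maketitle

\section{Introduction}
A non-convex, vector variational problem is relaxed by replacing its integrand
$$
\phi(\F):\M\to\R\cup\{+\infty\}
$$
with the quasiconvexification $Q\phi$. In \cite{P}, Pedregal turned the usual question around: he prescribed $Q\phi$, and asked which integrands $\phi$ produce it. His main example is the absolute value of the jacobian, and our purpose is to give a short proof of that result.

For integrands that may be infinite, the definition adopted in \cite[Section 8]{P}, and used in the proofs there, is
\begin{equation}\label{def}
Q\phi(\F)=\inf_\nu\,\langle\phi,\nu\rangle,
\end{equation}
where $\nu$ runs over the homogeneous gradient Young measures with barycenter $\F$ generated by uniformly Lipschitz maps. No regularity is asked of $\phi$, so only those $\nu$ for which the integral makes sense compete; finitely supported ones always do. The Appendix shows that the other customary definitions of $Q\phi$ give the same answer.

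Let $\F^{(j)}$ be the $j$-th row of $\F\in\MN$, and $\adj^{(j)}\F$ the vector of the cofactors of that row, so that
\begin{equation}\label{laplace}
\det\F=\adj^{(j)}\F\cdot\F^{(j)}.
\end{equation}
For a fixed index $j$, set
$$
\bM_j=\{\F\in\MN: \adj^{(j)}\F=\alpha\F^{(j)}\hbox{ for some }\alpha\in\R\}.
$$

\begin{theorem}[{\cite[Theorem 1.2]{P}}]\label{main}
Let $\phi:\MN\to\R\cup\{+\infty\}$ satisfy
$$
\phi(\F)=|\det\F|\hbox{ in }\bM_j,\quad \phi(\F)\ge|\det\F|\hbox{ off }\bM_j.
$$
Then $Q\phi(\F)=|\det\F|$ for all $\F$. This applies, in particular, to
$$
\phi(\F)=|\adj^{(j)}\F|\,|\F^{(j)}|.
$$
The same statements hold with columns in place of rows.
\end{theorem}

The only earlier proof we know of is the original one. It looks for a rank-one segment through $\F$ whose end-points lie in $\bM_j$, with two unknown multipliers $\alpha_0,\alpha_1$ of the same sign, and an unknown weight $t$. For $N=2$ this leads to the discussion of a quadratic equation in $t$ (\cite[Section 3]{P}). For $N\ge3$ it leads to a three-parameter family of polynomials of degree $2N-2$, to a lemma on the rank-one convex hulls of their zero sets, and to a search for suitable parameters (\cite[Sections 5 and 7]{P}).

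We keep the standard strategy, also followed in \cite{P}, of laminating onto the coincidence set without changing the sign of the determinant. Our observation is that all of the algebra disappears if one end-point is given the multiplier $\alpha=0$. The segment can then be written down at once. For $N=j=2$, the model is the identity
$$
\begin{pmatrix}1&0\\ s&d\end{pmatrix}
=\frac12\begin{pmatrix}2&0\\ 0&d\end{pmatrix}
+\frac12\begin{pmatrix}0&0\\ 2s&d\end{pmatrix}.
$$

This choice is natural in terms of conductivity. If $\nabla u_j$ is regarded as an electric field, and the divergence-free field $\adj^{(j)}\nabla\bu$ as a current, then $\bM_j$ expresses Ohm's law, and $\alpha=0$ is an insulator. We are alternating conducting and insulating layers parallel to the current. Layering with an insulator is a classical device in optimal design, going back at least to Kohn and Strang \cite{KS}, and Kohn and Vogelius \cite{KV} relaxed a closely related functional of field and current for impedance tomography. What we add is an explicit form of such a layering for the full $N\times N$ gradient.

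Besides linear algebra, the proof uses two textbook facts (\cite{Pbook}, \cite{R}).
\begin{enumerate}
\item[(A)] Minors are quasiaffine: if $M$ is a minor and $\nu$ is as in \eqref{def}, then $\langle M,\nu\rangle=M(\F)$. In particular, minors are affine along rank-one lines.
\item[(B)] Finite laminates compete in \eqref{def}. These are the measures obtained from $\delta_\F$ by finitely many splittings, each of which replaces an atom $\delta_\G$ by $t\delta_{\G_1}+(1-t)\delta_{\G_0}$, where $t\in[0,1]$, $\G=t\G_1+(1-t)\G_0$, and $\G_1-\G_0$ has rank at most one.
\end{enumerate}
Section \ref{proof} contains the whole proof of Theorem \ref{main}, and does not depend on what follows it. Section \ref{ext} gives two variants with smaller coincidence sets.

\section{A basic splitting}\label{proof}
We argue with rows; for columns, exchange the two words throughout. The vector $\adj^{(j)}\G$ is orthogonal to the rows $\G^{(i)}$, $i\ne j$, and it vanishes when they are linearly dependent. When they are independent, their orthogonal complement is a line. Hence $\G\in\bM_j$ in each of the following cases:
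\begin{enumerate}
\item[(i)] the rows $\G^{(i)}$, $i\ne j$, are linearly dependent;
\item[(ii)] the row $\G^{(j)}$ is non-zero and orthogonal to all the others.
\end{enumerate}

\begin{lemma}\label{split}
Every invertible $\F\notin\bM_j$ is the midpoint of two matrices $\F_\pm\in\bM_j$ such that $\F_+-\F_-$ has rank one, and
$$
\det\F_-=0,\quad \det\F_+=2\det\F.
$$
\end{lemma}

\begin{proof}
Let $H$ be the hyperplane spanned by the rows $\F^{(i)}$, $i\ne j$, and write
$$
\F^{(j)}=\bp+\bw,\quad \bp\in H,\quad \bw\perp H.
$$
Here $\bw\ne0$ because $\F$ is invertible, and $\bp\ne0$ by (ii). Let $\Pi$ be the orthogonal projection onto the line $\R\bp$, and define
$$
\F_\pm^{(i)}=\F^{(i)}\pm\Pi\F^{(i)}\quad(i\ne j),\qquad \F_\pm^{(j)}=\F^{(j)}\mp\bp.
$$
The midpoint of these two matrices is $\F$. Their difference has rank one, since all of its rows are multiples of $\bp$.

The $N-1$ rows $\F_-^{(i)}$, $i\ne j$, lie in $H\cap\bp^\perp$, which has dimension $N-2$. So $\det\F_-=0$, and $\F_-\in\bM_j$ by (i). The rows $\F_+^{(i)}$, $i\ne j$, lie in $H$, while $\F_+^{(j)}=\bw$. So $\F_+\in\bM_j$ by (ii). Finally, $\det\F_+=2\det\F$ because the determinant is affine along the segment.
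\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For every competing $\nu$, fact (A) gives
$$
\langle\phi,\nu\rangle\ge\langle|\det|,\nu\rangle\ge|\langle\det,\nu\rangle|=|\det\F|.
$$
Thus $Q\phi(\F)\ge|\det\F|$. For the opposite inequality there are three cases.

If $\F\in\bM_j$, use $\nu_\F=\delta_\F$.

If $\F\notin\bM_j$ is invertible, use the laminate $\nu_\F=\frac12\delta_{\F_+}+\frac12\delta_{\F_-}$ of Lemma \ref{split}:
$$
\langle\phi,\nu_\F\rangle=\tfrac12|\det\F_+|+\tfrac12|\det\F_-|=|\det\F|.
$$

If $\F\notin\bM_j$ is singular, then $\bc=\adj^{(j)}\F\ne0$. For $\varepsilon>0$, add $\pm\varepsilon\bc$ to the $j$-th row of $\F$. This splits $\F$ into two rank-one connected matrices $\G_\pm$, and $\det\G_\pm=\pm\varepsilon|\bc|^2\neq0$ by \eqref{laplace}. The previous cases apply to them, and the laminate $\frac12\nu_{\G_+}+\frac12\nu_{\G_-}$ gives $Q\phi(\F)\le\varepsilon|\bc|^2$. Let $\varepsilon\to0$.

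The integrand $|\adj^{(j)}\F|\,|\F^{(j)}|$ satisfies the hypotheses by \eqref{laplace} and the Cauchy--Schwarz inequality, which is an equality in $\bM_j$.
\end{proof}

\section{Some extensions}\label{ext}
A splitting of the same kind performs one step of the Gram--Schmidt process. For $\F\in\M$, $m\le N$, let
$$
V(\F)=\sqrt{\det(\F\F^T)}
$$
be the $m$-dimensional volume spanned by the rows. Let $\Z$ be the set of matrices that have either a zero row or pairwise orthogonal rows.

\begin{theorem}\label{hadamard}
If $\phi:\M\to\R\cup\{+\infty\}$ satisfies $\phi=V$ in $\Z$ and $\phi\ge V$ off $\Z$, then $Q\phi=V$. This applies, in particular, to
$$
\phi(\F)=|\F^{(1)}|\,|\F^{(2)}|\cdots|\F^{(m)}|.
$$
\end{theorem}

\begin{proof}
By the Cauchy--Binet formula, $V$ is the length of the vector of all $m\times m$ minors. Hence $Q\phi\ge V$ by (A) and Jensen's inequality.

Suppose that $\G\notin\Z$, and that each of its first $k-1$ rows is orthogonal to all the other rows. Let $\Pi$ be the orthogonal projection onto $\R\G^{(k)}$, and put
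$$
\G_\pm^{(k)}=\G^{(k)}\pm\G^{(k)},\qquad \G_\pm^{(i)}=\G^{(i)}\mp\Pi\G^{(i)}\quad(i\ne k).
$$
These matrices are rank-one connected, with midpoint $\G$. The matrix $\G_-$ has a zero row, so $\G_-\in\Z$ and $V(\G_-)=0$. In $\G_+$, each of the first $k$ rows is orthogonal to all the others, and $V(\G_+)=2V(\G)$ by row operations.

Start from $\G=\F$ and $k=1$, and keep splitting $\G_+$ until it belongs to $\Z$. After at most $m-1$ steps we have a laminate $\nu$ supported in $\Z$, with $\langle\phi,\nu\rangle=\langle V,\nu\rangle=V(\F)$. The last assertion follows from Hadamard's inequality.
\end{proof}

For the product of the lengths, the sizes $2\times2$, $2\times3$ and $3\times3$ are Corollary 3.2, Theorem 6.2 and Corollary 6.4 of \cite{P}, and the general square case is indicated at the end of Section 3 there. The $2\times3$ case is proved in \cite{P} by a different midpoint splitting, found by intersecting two circles. We note that the formula of \cite[Theorem 6.1]{P}, read for gradients of maps from $\R^4$ to $\R^2$, disagrees with ours. At the matrix with rows $(1,0,0,0)$ and $(0,0,1,0)$ it gives $0$, whereas the polyconvex lower bound $V$ equals $1$.

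The multiplier $\alpha=0$ is allowed in Theorem \ref{main}, and it gives the shortest proof. One can also do without it, by the familiar device of moving along a rank-one line on which the determinant is constant (see \cite{D}, \cite{MS}).

\begin{proposition}
Let $g:\R\to\R$ be convex. If $\phi(\F)\ge g(\det\F)$ for all $\F\in\MN$, with equality at the invertible matrices of $\bM_j$, then $Q\phi(\F)=g(\det\F)$.
\end{proposition}

\begin{proof}
The lower bound comes again from (A) and Jensen's inequality, and the upper bound is trivial at the invertible matrices of $\bM_j$.

Let $\F\notin\bM_j$ be invertible, and take $H$ and $\bp$ as in Lemma \ref{split}. The vectors $\bp$ and $\bv=\F^{(j)}$ span a plane $P$, and $H=\R\bp\oplus P^\perp$. Choose an orthonormal basis $\be,\bff$ of $P$ with $(\bp\cdot\be)(\bv\cdot\be)<0$, and apply the shear
$$
S_t\bx=\bx+t(\bx\cdot\be)\bff
$$
to every row of $\F$. The resulting matrices $\F_t$ form a rank-one line, and $\det\F_t=\det\F$. Since $S_t$ preserves both $P$ and $P^\perp$, (ii) shows that $\F_t\in\bM_j$ whenever $S_t\bp\cdot S_t\bv=0$. This quadratic polynomial in $t$ equals $|\bp|^2>0$ at $t=0$, and its leading coefficient $(\bp\cdot\be)(\bv\cdot\be)$ is negative. It therefore has a root of each sign, and these provide the required splitting.

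If $\F$ is singular, take a singular value decomposition, and split each zero singular value in turn into $\pm\varepsilon$. The atoms obtained are invertible, with determinants $O(\varepsilon)$. Split those outside $\bM_j$ as above, and let $\varepsilon\to0$, using the continuity of $g$.
\end{proof}

\section{Appendix. Other definitions of the quasiconvexification}
The quasiconvexification is also defined through Dacorogna's formula (\cite{D})
$$
\tilde Q\phi(\F)=\inf_{\bu\in W^{1,\infty}_0(D,\R^N)}\frac1{|D|}\int_D\phi(\F+\nabla\bu(\bx))\,d\bx,
$$
or as the largest quasiconvex function below $\phi$. For continuous, non-negative, real-valued integrands, both are well known to agree with \eqref{def}. For general integrands they need not, because of boundary layers. We check that Theorem \ref{main} holds for them as well, even if $\phi=+\infty$ off $\bM_j$.

The inequality $\tilde Q\phi\ge|\det|$ holds because the mean of $\det(\F+\nabla\bu)$ is $\det\F$. For the converse it suffices to show that $\tilde Q\phi(\F)\le\langle\phi,\nu\rangle$ for each laminate $\nu$ of Section \ref{proof}. We may take $D$ to be a cube, since any domain is exhausted, up to a null set, by disjoint cubes.

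On a convex polytope $T$, the splitting of $\G$ into $\G\pm\ba\otimes\bn$, $|\bn|=1$, is realized by adding the map
$$
\ba\,\min\{\dist(\bx\cdot\bn,h\mathbb Z),\ \dist(\bx,\partial T)\}.
$$
It vanishes on $\partial T$, and is affine on each of finitely many convex polytopes. Its gradient has norm at most $|\ba|$, and takes each of the values $\pm\ba\otimes\bn$ on a volume fraction that tends to $1/2$ as $h\to0$. Using this construction at no more than two successive scales, we obtain a piecewise affine $\bu\in W_0^{1,\infty}(D,\R^N)$ for which the distribution of $\F+\nabla\bu$ is as close to $\nu$ as we wish in total variation. Moreover $|\F+\nabla\bu|<\lambda$, where $\lambda$ does not depend on the widths of the layers.

It remains to treat the pieces $T$, of arbitrarily small total volume, on which $\G=\F+\nabla\bu$ is not an atom of $\nu$. We use the following classical fact: if the operator norm of $\G$ is less than $\lambda$, there is a Lipschitz map $\bv$, vanishing on $\partial T$, with
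$$
\G+\nabla\bv\in\lambda\,O(N)\quad\hbox{a.e. in }T.
$$
See \cite{DM}, or apply \cite[Theorem 2.2]{KSS} to the strictly short map $\bx\mapsto\G\bx/\lambda$ on $\partial T$. By (ii), $\lambda\,O(N)\subset\bM_j$. So, after adding $\bv$, the integrand equals $\lambda^N$ on these pieces, and their contribution is arbitrarily small. This proves $\tilde Q\phi=|\det|$.

Finally, every quasiconvex $\psi\le\phi$ satisfies $\psi\le\tilde Q\phi=|\det|$, and $|\det|$ is itself quasiconvex. It is therefore the largest quasiconvex function below $\phi$.

\end{document}
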